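# Gradients for Conditional Stochastic Optimization from the Output of a Gibbs Sampler

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the gradient of the conditional stochastic optimization (CSO) objective $F(\xi)=\mathbb E[f(\mathbb E[g(Z,X,\xi)|Z])]$ when $(Z,X)$ is sampled by Metropolis-within-Gibbs. Alvarez and Jasra estimate this gradient by running, for each value of $Z$, Markov chains in $X$ of infinite expected length. We ask how well it can be estimated with no nested simulation, from the output of the ordinary random-scan sampler. For quadratic $f$ we prove that the minimax mean square error after $n$ updates of $Z$ has exact order $n^{-\alpha}$. The exponent $\alpha<1$ is a harmonic measure, determined by the scan probability and the spectrum of the $X$-update. Every nonlinear entire $f$ has the same exponent, and a polynomial rate is possible exactly when $f$ is analytic. A deterministic scan admits no uniformly consistent estimator. When the $X$-update is exact, we find the exponent for every continuously differentiable $f$.

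## 1 Introduction

Let $(Z,X)$ take values in a product $\mathsf Z\times\mathsf X$ of standard Borel spaces, with law $\mu(dz,dx)=\pi(dz)\nu_z(dx)$. For real-valued $f$ and $g$, the CSO problem is to minimize
$$F(\xi)=\mathbb E\big[f\big(\mathbb E[g(Z,X,\xi)|Z]\big)\big].$$
Write $\nu_z(\psi)=\int\psi(z,x)\nu_z(dx)$. At a fixed $\xi$, each coordinate of $\nabla F$ has the form
$$\theta=\mathbb E\big[\nu_Z(g_0)\,\phi(\nu_Z(g_1))\big],\tag{1.1}$$
where $g_1=g$, $g_0$ is a partial derivative of $g$, and $\phi=f'$. Our aim is to estimate $\theta$.

If $\nu_z$ can be sampled exactly, unbiased estimators are given in [6], and for quadratic $f$ a bounded number of inner samples suffices [15]. In the same spirit, the variance of a conditional expectation is a lag-one autocovariance of an exact two-block Gibbs sampler [11]. If $\nu_z$ is only accessible by Markov chain Monte Carlo, one can use coupled inner chains [8, 20], or the uncoupled inner chains of Alvarez and Jasra [1], whose expected cost is infinite. One can also avoid inner simulation by fitting a model for the conditional expectation as a function of $z$ [14].

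Our question comes from the second framework for the portfolio example in [1]. There the inner and outer kernels are the two halves of a Metropolis-within-Gibbs sampler, whose target does not depend on $\xi$. Such a sampler will often have been run already, for inference. With a random scan, its output contains inner chains at no extra cost, because $X$ is updated a geometric number of times between consecutive updates of $Z$. These chains are short: the longest of $n$ has length of order $\log n$. *How accurately does this output determine the gradient?* To our knowledge the question has not been studied. We answer it in the minimax sense, with no smoothness in $z$ or $x$ and no dependence on their dimensions.

The idea is to turn the problem into one of analytic continuation. Conditional expectation given $Z$ is the projection associated with the eigenvalue $1$ of the $X$-update $M$. We approximate it by a power series $W(M)$, where $W(1)=1$ and $W$ is small on the rest of the spectrum. If $X$ is selected with probability $q$, the variance of the resulting estimator is governed by the size of $W$ on the circle of radius $q^{-1/2}$. The best compromise is given by a harmonic measure, and we show that no other use of the output gives a better rate.

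Several of the tools are borrowed. The weighting by inverse tail probabilities is from [13], and the treatment of products is a sparse-grid construction as in [7]. Duality between linear estimators and two-point lower bounds is developed in [5] and is combined with complex analysis in [12]. The role of harmonic measure in analytic continuation is reviewed in [18]. Polynomial approximation and moment matching for nonsmooth functionals come from [2, 10]; see [19] for binomial mixtures.

Section 2 describes the sampler and the estimators and states the results. Section 3 evaluates the exponents in two examples. Appendix A contains the proofs.

## 2 Approach

### 2.1 The Random-Scan Sampler

Let $M_z$ be a Markov kernel on $\mathsf X$ that preserves $\nu_z$. Let $K_x$ be a Markov kernel on $\mathsf Z$ that preserves the law of $Z$ given $X=x$. Write $M$ and $K$ for the induced kernels on $\mathsf Z\times\mathsf X$. For fixed $q\in(0,1)$, the random-scan kernel is
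$$Q=qM+(1-q)K.$$
Cutting a stationary trajectory of $Q$ at the updates of $Z$ gives the following description.

1. Draw $S_{1,0}\sim\mu$ and put $j=1$.
2. Independently draw $L_j$ with $\mathbb P(L_j\ge k)=q^k$, $k\ge0$. For $1\le k\le L_j$ draw $S_{j,k}\sim M(S_{j,k-1},\cdot)$.
3. Draw $S_{j+1,0}\sim K(S_{j,L_j},\cdot)$, increase $j$ by one and repeat from step 2.

We call $(L_j,S_{j,0},\dots,S_{j,L_j})$ the $j$th *run*, and write $(L,S_0,\dots,S_L)$ for a generic run. On average, $n$ runs take $n/(1-q)$ transitions.

An *estimator* is a measurable function of the first $n$ runs. It may depend on the spaces, on $g_0,g_1,\phi$, and on the constants in assumption (A1) below. If $\mu$ has a density, it may also use the values of an unnormalized density at the visited states. Our estimators do not use these values, but our lower bounds allow them.

### 2.2 Estimate of $\theta$

Let $\langle\cdot,\cdot\rangle$ be the inner product of $L^2(\mu)$, and let $\Pi\psi(z,x)=\nu_z(\psi)$. Suppose that each $M_z$ has norm at most $\rho\in(0,1)$ on $L^2_0(\nu_z)$, the square-integrable functions of mean zero. Put $R=q^{-1/2}$. We define numbers $s,\alpha$ and power series $W_m$, $m\ge0$, in two cases.

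**General case.** Put $E=\{\lambda\in\mathbb C:|\lambda|\le\rho\}$ and
$$s=\log(R/\rho),\qquad \alpha=\frac{\log(1/\rho)}{\log(R/\rho)},\qquad W_m(\lambda)=\lambda^m.\tag{2.1}$$

**Reversible case.** Here each $M_z$ is also $\nu_z$-reversible. Put $E=[-\rho,\rho]$ and
$$J(a,b)=\int_a^b\frac{dt}{\sqrt{|t^2-\rho^2|\,(1-q^2\rho^2t^2)}},\qquad s=\frac\pi2\,\frac{J(\rho,R)}{J(0,\rho)},\qquad \alpha=\frac{J(\rho,1)}{J(\rho,R)}.\tag{2.2}$$
Let $\mathcal E_r$ be the open ellipse with foci $\pm1$ whose semi-axes sum to $r$. By a classical formula of Schwarz (see [16]), the function
$$\chi(\lambda)=\sin\Big(\frac\pi2\,\frac{J(0,\lambda)}{J(0,\rho)}\Big),\qquad\lambda\in E,$$
extends to a conformal map of $\{|\lambda|<R\}$ onto $\mathcal E_{e^s}$. It maps $E$ onto $[-1,1]$, and continuing the integral past $\rho$ gives $\chi(1)=\cosh(\alpha s)$. With $T_m$ the Chebyshev polynomial of degree $m$, put
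$$W_m(\lambda)=T_m(\chi(\lambda))\big/\cosh(m\alpha s).$$

In both cases $\alpha$ is the harmonic measure of the circle $\{|\lambda|=R\}$, seen from the point $1$ in the domain $\{|\lambda|<R\}\setminus E$. Indeed, the harmonic function equal to $0$ on $E$ and $1$ on the circle is $s^{-1}\log|\lambda/\rho|$ in the first case and $s^{-1}\log|\chi+\sqrt{\chi^2-1}|$ in the second.

In both cases $W_m$ has real coefficients, $W_m(1)=1$, and
$$\|W_m(M)-\Pi\|\le2e^{-\alpha sm},\qquad\sup_{|\lambda|<R}|W_m(\lambda)|\le2e^{(1-\alpha)sm}.\tag{2.3}$$
For (2.1) this follows from $M\Pi=\Pi M=\Pi$. In the reversible case we also use the spectral theorem on $\ker\Pi$, together with $|T_m|\le1$ on $[-1,1]$ and $|T_m|\le e^{sm}$ on $\mathcal E_{e^s}$.

For power series $V_i(\lambda)=\sum_kv_{i,k}\lambda^k$, define the following function of a run:
$$A(V_1,\dots,V_d)=g_0(S_0)\sum_{\substack{k_1,\dots,k_d\ge0\\k_1+\dots+k_d\le L}}\ \prod_{i=1}^d\frac{v_{i,k_i}}{q^{k_i}}\;g_1(S_{k_1+\dots+k_i}).\tag{2.4}$$
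To estimate $\theta_d=\mathbb E[\nu_Z(g_0)\nu_Z(g_1)^d]$, proceed as follows.

1. Put $m=\lceil\log n/(2s)\rceil$, $\Delta_0=W_0=1$, and $\Delta_i=W_i-W_{i-1}$ for $i\ge1$.
2. On each of the $n$ runs compute
$$A_{d,m}=\sum_{m_1+\dots+m_d\le m}A(\Delta_{m_1},\dots,\Delta_{m_d}).$$
3. Return the average $\widehat\theta_d$ of these $n$ values.

Here $A_{0,m}=g_0(S_0)$ and $A_{1,m}=A(W_m)$. For general $\phi$, choose a polynomial approximation $\sum_dc_du^d$ and return $\sum_dc_d\widehat\theta_d$. When $\phi$ is not affine, the proofs construct $s$ and $W_m$ from a number slightly smaller than $q$, while (2.4) keeps the true $q$.

### 2.3 Theory

Fix $q\in(0,1)$, $\rho\in[0,1)$ and $0<\gamma\le q(1-q)(1-\rho)/4$. The upper restriction on $\gamma$ is needed only for the lower bounds.

**(A1)**

1. $|g_0|\le1$ and $|g_1|\le1$.
2. For every $z$, the kernel $M_z$ has norm at most $\rho$ on $L^2_0(\nu_z)$.
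3. $\langle\psi,(I-Q)\psi\rangle\ge\gamma\|\psi\|^2$ for every $\psi\in L^2_0(\mu)$.

For reversible $M_z$, the minorization condition of [1] with constant $\varepsilon$ implies item 2 with $\rho=1-\varepsilon$. Our class is defined by the spectral bound, and the kernels in our lower bounds need not satisfy that minorization.

For continuous $\phi$ on $[-1,1]$, define
$$\mathcal R_n(\phi)=\inf_{\widehat\theta}\ \sup\ \mathbb E\big[(\widehat\theta-\theta)^2\big].$$
The supremum is over all spaces and all $(\mu,M,K,g_0,g_1)$ satisfying (A1). In the reversible case it is restricted to reversible $M_z$. Each result below holds in both cases, with $\alpha$ given by (2.1) or (2.2) respectively. Constants $c,C\in(0,\infty)$ never depend on $n$.

**Proposition 2.1.** *Let $\rho>0$.*

1. *If $\phi$ is continuously differentiable and not constant, then $\mathcal R_n(\phi)\ge cn^{-\alpha}$.*
2. *If $\phi$ is affine, then $\mathcal R_n(\phi)\le Cn^{-\alpha}$.*
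3. *If $\phi$ is entire and not constant, then $\mathcal R_n(\phi)=n^{-\alpha+o(1)}$.*
4. *If $\phi$ is as in part 1 and the $L_j$ are replaced by any fixed integer, then $\inf_n\mathcal R_n(\phi)>0$.*

Thus the Monte Carlo rate $1/n$ is lost for every $\rho>0$, even for quadratic $f$ and a stationary start. The same loss affects the optimizer.

**Corollary 2.1.** *Let $\rho>0$, and add to (A1) the condition $g_0\ge1/2$. The minimax mean square error for estimating the minimizer of $F(\xi)=\mathbb E[(\xi\nu_Z(g_0)-\nu_Z(g_1))^2]$ over $\xi\in\mathbb R$ lies between $cn^{-\alpha}$ and $Cn^{-\alpha}$.*

Let $e_D(\phi)$ be the uniform distance on $[-1,1]$ from $\phi$ to the polynomials of degree at most $D$.

**Proposition 2.2.** *Let $\rho\ge0$. There are constants $c,C$, depending only on $(q,\rho,\gamma)$, such that for every continuous $\phi$ and $n\ge2$,*
$$\tfrac16\,e_{\lceil C\log n\rceil}(\phi)\ \le\ \mathcal R_n(\phi)^{1/2}\ \le\ e_{\lfloor c\log n\rfloor}(\phi)+C\|\phi\|_\infty n^{-c}.$$

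By Bernstein's theorem, $e_D(\phi)$ decays geometrically if and only if $\phi$ is analytic in a neighbourhood of $[-1,1]$. These are therefore exactly the $\phi$ for which $\mathcal R_n$ decays polynomially. For Lipschitz $\phi$, the regularity assumed in [1], Jackson's theorem gives $\mathcal R_n=O((\log n)^{-2})$. This order is attained by $\phi(u)=\max(u,0)$, for which $e_D\asymp1/D$. See [3] for these facts from approximation theory.

The last result concerns exact updates of $X$. Let $r(\phi)\in[1,\infty]$ be the supremum of those $r$ for which $\phi$ extends analytically to $\mathcal E_r$, with $r(\phi)=1$ if there are none.

**Proposition 2.3.** *Let $\rho=0$, let $\phi$ be continuous, and put $r_q=(1+\sqrt{1-q})/\sqrt q$. If $r(\phi)>r_q$, then $\mathcal R_n(\phi)\le C/n$. If $r(\phi)\le r_q$, then*
$$\limsup_{n\to\infty}\frac{\log\mathcal R_n(\phi)}{\log n}=-\frac{\log r(\phi)}{\log r_q}.$$

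One exponent remains undetermined. When $\rho>0$ and $\phi$ is analytic but not entire, we prove that the rate is polynomial but do not identify the power.

## 3 Numerical Examples

The numbers in this section are evaluations of the formulae above, not simulation results.

### 3.1 Portfolio Selection

Let $g(Z,X,\xi)$ be the return of a portfolio with parameter $\xi$, and suppose that $g$ and $\nabla g$ are bounded. A mean–variance criterion with the variance taken conditionally on $Z$, as in the first framework of [1], is
$$\mathbb E\big[g-\tfrac\zeta2g^2\big]+\tfrac\zeta2\,\mathbb E\big[\nu_Z(g)^2\big].$$
The gradient of the last term has the form (1.1) with linear $\phi$. Its minimax mean square error therefore has order $n^{-\alpha}$. For the uniform scan $q=1/2$ the exponents are as follows.

| $\rho$ | 0.5 | 0.9 | 0.99 |
|---|---|---|---|
| $\alpha$, general case | 0.67 | 0.23 | 0.03 |
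| $\alpha$, reversible case | 0.77 | 0.44 | 0.15 |

The first row is achieved by multiplying values that lie $m$ steps apart in a run. Reversibility permits a substantial improvement. As $\rho\uparrow1$ with $q$ fixed, the exponent (2.1) has order $1-\rho$, whereas (2.2) has order $\sqrt{1-\rho}$. Both exponents tend to $1$ as $q\uparrow1$, so a user who is free to retune the sampler can approach the Monte Carlo rate.

### 3.2 A Smoothed Absolute Loss

Take $\rho=0$ and $f(u)=\kappa^{-1}\log\cosh(\kappa u)$, so that $\phi(u)=\tanh(\kappa u)$. The nearest poles are $\pm i\pi/(2\kappa)$, and hence
$$\log r(\phi)=\operatorname{arsinh}\frac{\pi}{2\kappa},\qquad\log r_q=\operatorname{arsinh}\sqrt{\frac{1-q}{q}}.$$
For $q=1/2$, the rate $1/n$ is attainable when $\kappa<\pi/2$ and unattainable when $\kappa>\pi/2$. The exponent is $0.82$ at $\kappa=2$ and $0.35$ at $\kappa=5$.

## Appendix A: Proofs

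Constants may change between lines. We write $\|\cdot\|_2$ for the $L^2$ norm of a random variable. For $W(\lambda)=\sum_kw_k\lambda^k$, put
$$|W|_1=\sum_k|w_k|q^{-k/2},\qquad|W|_2^2=\sum_kw_k^2q^{-k}.$$
Parseval's identity gives $|W|_2\le\sup_{|\lambda|<R}|W(\lambda)|$.

### A.1 Upper Bounds in Propositions 2.1 and 2.2

**Lemma A.1.** *Assume (A1). Let $A$ be a square-integrable function of a run, with value $A_j$ on run $j$. Then*
$$\Big\|\frac1n\sum_{j=1}^nA_j-\mathbb EA\Big\|_2\le\frac{1+8/\gamma}{\sqrt n}\,\|A\|_2.$$

*Proof.* The chain $(S_{j,0})_j$ is stationary, with kernel $\bar Q=(1-q)(I-qM)^{-1}K$. Thus $(I-qM)(I-\bar Q)=I-Q$. By item 3 of (A1) and the Lax–Milgram lemma, $I-Q$ has an inverse of norm at most $1/\gamma$ on $L_0^2(\mu)$.

Put $a=\mathbb E[A|S_0=\cdot]-\mathbb EA$ and $\psi=(I-Q)^{-1}(I-qM)a$. Then $(I-\bar Q)\psi=a$ and $\|\psi\|\le2\|A\|_2/\gamma$. The variables
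$$A_j-\mathbb EA+\psi(S_{j+1,0})-\psi(S_{j,0})$$
are martingale differences. Hence $\|\sum_j(A_j-\mathbb EA)\|_2\le\sqrt n(\|A\|_2+2\|\psi\|)+2\|\psi\|$, which gives the claim. ∎

Let $G$ denote multiplication by $g_1$, an operator of norm at most one. The Markov property and $\mathbb P(L\ge k)=q^k$ give
$$\mathbb EA(V_1,\dots,V_d)=\langle g_0,V_1(M)G\cdots V_d(M)G1\rangle,\qquad\theta_d=\langle g_0,(\Pi G)^d1\rangle.\tag{A.1}$$
Minkowski's inequality gives
$$\|A(V_1,\dots,V_d)\|_2\le\prod_{i=1}^d|V_i|_1.\tag{A.2}$$

**Affine $\phi$.** Lemma A.1 handles $\theta_0$. By (A.1) and (2.3), the bias of $\widehat\theta_1$ is at most $2e^{-\alpha sm}$. Young's convolution inequality gives
$$\|A(W)\|_2^2\le(1-q)\sum_{l\ge0}\Big(\sum_{k\le l}|w_k|q^{-k/2}\,q^{(l-k)/2}\Big)^2\le\frac{1-q}{(1-\sqrt q)^2}\,|W|_2^2.$$
By Lemma A.1 and (2.3), the mean square error of $\widehat\theta_1$ is at most
$$C\big(e^{-2\alpha sm}+n^{-1}e^{2(1-\alpha)sm}\big)\le Cn^{-\alpha}.$$
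This proves part 2 of Proposition 2.1.

**Polynomials.** Fix $\beta\in(0,\alpha)$. Since $\alpha$ is continuous in $q$, there is a $q'<q$ whose exponent $\alpha'$ exceeds $\beta$. Construct $s'$ and $W_m$ from $q'$. By (2.3) and Cauchy's estimates on the larger disc,
$$\|\Delta_i(M)\|\le Ce^{-\alpha's'i},\qquad|\Delta_i|_1\le Ce^{(1-\alpha')s'i},\qquad\sum_{i\ge0}\Delta_i(M)=\Pi.$$
Put $\eta=(\alpha'-\beta)s'$ and $|\mathbf m|=m_1+\dots+m_d$. Expanding each $\Pi$ in (A.1) gives
$$|\mathbb EA_{d,m}-\theta_d|\le C^d\sum_{|\mathbf m|>m}e^{-\alpha's'|\mathbf m|}\le C^de^{-\beta s'm}\sum_{\mathbf m}e^{-\eta|\mathbf m|}.$$
Similarly, (A.2) gives
$$\|A_{d,m}\|_2\le C^d\sum_{|\mathbf m|\le m}e^{(1-\alpha')s'|\mathbf m|}\le C^de^{(1-\beta)s'm}\sum_{\mathbf m}e^{-\eta|\mathbf m|}.$$
The last sum equals $(1-e^{-\eta})^{-d}$. With $m=\lceil\log n/(2s')\rceil$, Lemma A.1 therefore yields $\|\widehat\theta_d-\theta_d\|_2\le C_\beta^{d+1}n^{-\beta/2}$, where $C_\beta$ does not depend on $d$. Consequently, for every polynomial $p(u)=\sum_dc_du^d$,
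$$\mathcal R_n(\phi)^{1/2}\le\|\phi-p\|_\infty+n^{-\beta/2}\sum_d|c_d|\,C_\beta^{d+1}.\tag{A.3}$$

**Entire $\phi$.** Apply (A.3) to Taylor polynomials of increasing degree. The series converges, so $\mathcal R_n(\phi)=O(n^{-\beta})$ for every $\beta<\alpha$. This is the upper bound in part 3.

**Continuous $\phi$.** Let $p$ be a best approximation of degree at most $D$, so that $\|p\|_\infty\le2\|\phi\|_\infty$. The unit circle lies in the closure of $\mathcal E_{1+\sqrt2}$, where Bernstein's inequality gives $|p|\le(1+\sqrt2)^D\|p\|_\infty$. Hence $|c_d|\le2(1+\sqrt2)^D\|\phi\|_\infty$, and (A.3) becomes
$$\mathcal R_n(\phi)^{1/2}\le e_D(\phi)+C^{D+1}\|\phi\|_\infty n^{-\beta/2}.$$
Taking $D=\lfloor c\log n\rfloor$ with $c$ small proves the upper bound in Proposition 2.2 for $\rho>0$. It also covers $\rho=0$, since item 2 of (A1) then holds with any positive $\rho$.

### A.2 A Reduction for the Lower Bounds

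Let $\mathbb T=\mathbb R/\mathbb Z$, with its uniform law. A *sign model* is a pair $(P,Y)$ with the following properties.

- $P$ is a Markov kernel on $\mathbb T$ that preserves the uniform law and has norm at most $\rho$ on $L_0^2$. In the reversible case $P$ is reversible.
- $Y:\mathbb T^2\to\{-1,1\}$ is measurable, and $\bar Y(a)=\int Y(a,h)\,dh$ satisfies $\int\bar Y=0$ and $\int\bar Y^2\le1/2$.

Either copy of $\mathbb T$ may be replaced by any atomless standard probability space, since all such spaces are isomorphic.

Let $\mathbb Q^{(l)}$ be the law of $(Y(a,h_0),\dots,Y(a,h_l))$, where $a$ is uniform and $(h_k)$ is an independent stationary $P$-chain. Given affine maps $g_0,g_1:[-1,1]\to[-1,1]$, the *value* of the model is
$$\int g_0(\bar Y(a))\,\phi\big(g_1(\bar Y(a))\big)\,da.$$
The next lemma embeds a sign model in a sampler whose output reveals essentially only the signs.

**Lemma A.2.** *Suppose that two sign models, indexed by $0$ and $1$, have values $\vartheta_0,\vartheta_1$ for the same $g_0,g_1$, and that*
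$$n\,\mathbb E\big[\mathrm{KL}(\mathbb Q_1^{(L)}\,\|\,\mathbb Q_0^{(L)})\big]\le\tfrac12.\tag{A.4}$$
*Then $\mathcal R_n(\phi)\ge(\vartheta_1-\vartheta_0)^2/8$. The same holds for any law of the run lengths, and for any other real target determined by the law of $(\nu_Z(g_0),\nu_Z(g_1))$.*

*Proof.* **Construction.** Fix a sign model, an integer $N$, and points $U_i,U_{ij}\in\mathbb T$ for $1\le i,j\le N$. The states are
$$z=(i,z',z'')\in\mathbb N\times\mathbb T^2,\qquad x=(y,j,x')\in\{-1,1\}\times\mathbb N\times\mathbb T.$$
Associate with a state the hidden variables
$$a=z'+U_i,\qquad h=x'+z''+U_{ij}.$$
Under $\mu$, let $(i,j,z',z'',x')$ be uniform on $\{1,\dots,N\}^2\times\mathbb T^3$, and let $y=Y(a,h)$. An unnormalized density of $\mu$, with respect to counting and Lebesgue measures, is an indicator function. It equals one along the trajectory.

We regard $g_0,g_1$ as functions of $y$. Since $\nu_z(y)=\bar Y(a)$, the target $\theta$ equals the value of the sign model for every choice of $U$.

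The kernel $M_z$ moves $h$ according to $P$, draws a fresh uniform $j$, and solves for $x'$ and $y$. In the coordinates $(j,h)$ it is the product of independent resampling and $P$. It therefore satisfies item 2 of (A1), and it is reversible if $P$ is.

The kernel $K_x$ is an exact draw from the conditional law of $Z$. Equivalently, it draws a fresh uniform $i$, independently draws $(a,h)$ uniformly subject to $Y(a,h)=y$, and solves for $(z',z'')$.

**Item 3 of (A1).** Under $\mu$, the pair $(j,x')$ is independent of $z$, and $y$ is a fair sign independent of $(j,x')$. A mean-zero function of $x$ can thus be written as
$$\psi=\psi_0(j,x')+y\,\psi_1(j,x'),$$
where $\psi_0$ has mean zero and $\|\psi\|^2=\|\psi_0\|^2+\|\psi_1\|^2$.

Let $\widehat Y_k(a)$ be the Fourier coefficients of $Y(a,\cdot)$. We have $\sum_k\|\widehat Y_k\|^2=1$, $\|\widehat Y_k\|=\|\widehat Y_{-k}\|$ and $\widehat Y_0=\bar Y$. Hence $\|\widehat Y_k\|^2\le1/2$ for every $k$. Moreover,
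$$\nu_z(\psi)=\sum_k\widehat Y_k(a)\,e^{2\pi\mathrm ikz''}\,\frac1N\sum_je^{2\pi\mathrm ikU_{ij}}\,\widehat\psi_1(j,-k).$$
Parseval's identity in $z''$ and Jensen's inequality in $j$ give $\|\Pi\psi\|^2\le\|\psi\|^2/2$.

Both $\Pi$ and $K$ are orthogonal projections. On $L_0^2(\mu)$ we therefore have $\|\Pi+K\|\le1+\|\Pi K\|\le1+2^{-1/2}$. For any $\psi\in L_0^2(\mu)$ it follows that
$$\begin{aligned}\langle\psi,(I-Q)\psi\rangle&\ge q(1-\rho)\|\psi-\Pi\psi\|^2+(1-q)\|\psi-K\psi\|^2\\&\ge q(1-q)(1-\rho)(1-2^{-1/2})\|\psi\|^2\ \ge\ \gamma\|\psi\|^2.\end{aligned}$$
Thus (A1) holds for every choice of $U$.

**Information in the output.** Now take all the $U_i,U_{ij}$ independent and uniform. Given the run lengths, the hidden process $(a,h)$, the labels $(i,j)$ and $U$ are independent. With probability tending to one as $N\to\infty$, no value of $i$ is drawn twice and no value of $j$ is drawn twice during the $n$ runs.

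Condition on the run lengths, the hidden process and such labels. The initial $x'$ is uniform. Every other newly drawn circle coordinate is computed from one of the formulae
$$z'=a-U_i,\qquad z''=h-x'-U_{ij},\qquad x'=h-z''-U_{ij},$$
using an entry of $U$ that has not been used before. The newly drawn circle coordinates are therefore independent and uniform. Up to an error $o(1)$ in total variation, the output averaged over $U$ consists of the run lengths, the signs, and noise whose conditional law is the same in both models.

Given the past, the signs in a run of length $l$ have law $\mathbb Q^{(l)}$, conditioned to start at the last sign of the previous run. That sign is fair in both models. By the chain rule, the relative entropy between the two laws of lengths and signs equals the left side of (A.4). Pinsker's inequality bounds their total variation distance by $1/2$.

Finally, $(\widehat\theta-\vartheta_0)^2+(\widehat\theta-\vartheta_1)^2\ge(\vartheta_1-\vartheta_0)^2/2$. The risk of any estimator, averaged over the two models and over $U$, is thus at least $\frac14(\vartheta_1-\vartheta_0)^2(\frac12-o(1))$. Let $N\to\infty$. The argument used neither the geometric law of $L$ nor the particular form of the target. ∎

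### A.3 Lower Bounds in Proposition 2.1, and Corollary 2.1

**Lemma A.3.** *Let $\rho>0$. There is a $c\in(0,1/4]$ with the following property. For each $\epsilon\in(0,1)$ and $\delta=c\epsilon^\alpha$, there are finitely many $\lambda_j\in E$ and $\sigma_j\in\mathbb R$, indexed by $j\ge1$, such that*
$$\sum_j|\sigma_j|\le\tfrac14\qquad\text{and}\qquad\sum_{k\ge0}q^kd_k^2\le\epsilon^2,\qquad\text{where }\ d_k=\delta-\sum_j\sigma_j\operatorname{Re}\lambda_j^k.$$

*Proof.* We first find a $C_0\ge1$ such that every real power series with $|W|_2<\infty$ satisfies
$$\epsilon^\alpha|W(1)|\le C_0\Big(\sup_E|\operatorname{Re}W|+\epsilon|W|_2\Big).\tag{A.5}$$

In the general case, Fourier inversion on $\{|\lambda|=\rho\}$ gives $|w_k|\le2\rho^{-k}\sup_E|\operatorname{Re}W|$. Splitting $\sum_k|w_k|$ at $m$ yields
$$|W(1)|\le C\rho^{-m}\sup_E|\operatorname{Re}W|+CR^{-m}|W|_2.$$
The choice $m=\lceil s^{-1}\log(1/\epsilon)\rceil$ proves (A.5).

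In the reversible case it suffices, by truncation, to treat polynomials. Let $\varpi$ be the restriction to $\{|\lambda|=R\}$ of the harmonic measure at $1$ of the slit disc. Subharmonicity gives
$$\log|W(1)|\le(1-\alpha)\log\sup_E|W|+\int\log|W|\,d\varpi.$$
The measure $\varpi$ has mass $\alpha$. It is dominated by the harmonic measure of the full disc, and hence by $(R+1)/(R-1)$ times the uniform law on the circle. Jensen's inequality gives
$$|W(1)|\le C\big(\sup_E|W|\big)^{1-\alpha}|W|_2^\alpha.$$
Since $W$ is real on $E$, (A.5) follows from the weighted arithmetic–geometric mean inequality.

Now work in the Hilbert space of real sequences with squared norm $\sum_kq^kx_k^2$. Its continuous linear functionals are the maps $x\mapsto\sum_kw_kx_k$ with $|W|_2<\infty$. Consider the convex set of sequences
$$\Big(\sum_j\sigma_j\operatorname{Re}\lambda_j^k\Big)_{k\ge0}+x,$$
where the sum is finite, $\lambda_j\in E$, $\sum_j|\sigma_j|\le1/4$, and $x$ has norm at most $\epsilon/4$. Its support function is $\frac14(\sup_E|\operatorname{Re}W|+\epsilon|W|_2)$. By (A.5) this is at least $\delta W(1)$ when $\delta=\epsilon^\alpha/(4C_0)$. The separation theorem places the constant sequence $\delta$ in the closure of the set, which proves the lemma. ∎

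**Part 1 of Proposition 2.1.** Apply Lemma A.3 with $\epsilon^2=(1-q)/(8n)$, and put $\lambda_0=0$. Let $h=(h^j)_{j\ge0}$ be a finite complex vector whose real and imaginary parts are independent standard normal variables. Let $P$ be the autoregression
$$h^j\mapsto\lambda_jh^j+\sqrt{1-|\lambda_j|^2}\;\tilde h^j,$$
where $\tilde h$ is an independent copy of $h$. The maximal correlation of jointly Gaussian vectors equals their largest linear correlation [9, Chapter 10]. Hence $P$ has norm at most $\rho$ on $L^2_0$. It is reversible when the $\lambda_j$ are real.

Let $a$ be standard normal, and let $\sigma_j^\pm$ be the positive and negative parts of $\sigma_j$. Define
$$\begin{aligned}\Gamma_0&=\sum_{j\ge1}(\sigma_j^+)^{1/2}\operatorname{Re}h^j+\Big(1-\sum_j\sigma_j^+\Big)^{1/2}\operatorname{Re}h^0,\\ \Gamma_1&=\delta^{1/2}a+\sum_{j\ge1}(\sigma_j^-)^{1/2}\operatorname{Re}h^j+\Big(1-\delta-\sum_j\sigma_j^-\Big)^{1/2}\operatorname{Re}h^0,\end{aligned}$$
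and put $Y_b=\operatorname{sign}\Gamma_b$ for $b=0,1$. Then $\bar Y_0=0$ and $\mathbb E\bar Y_1=0$. Two conditionally independent copies of $\Gamma_1$ given $a$ have correlation $\delta$, so Sheppard's formula gives
$$v:=\mathbb E\bar Y_1^2=\frac2\pi\arcsin\delta\in\Big[\frac{2\delta}\pi,\frac12\Big].\tag{A.6}$$
Thus $(P,Y_0)$ and $(P,Y_1)$ are sign models.

Along a run of length $l$, the values of $\Gamma_b$ form a centred Gaussian vector, with covariance $\Sigma_b$ say. The $h^0$ term ensures that $\Sigma_b\succeq I/2$. The matrix $B=\Sigma_1-\Sigma_0$ has zero diagonal and entries $d_k$ at lag $k\ge1$. The sum of the two relative entropies between these Gaussian laws is
$$\tfrac12\operatorname{tr}(\Sigma_0^{-1}B\Sigma_1^{-1}B)\le2\operatorname{tr}B^2=4\sum_{k\ge1}(l+1-k)^+d_k^2.\tag{A.7}$$
Taking signs cannot increase relative entropy, and $\mathbb E(L+1-k)^+=q^k/(1-q)$. The left side of (A.4) is therefore at most $4n\epsilon^2/(1-q)=1/2$.

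Choose an interval $[u_0-\kappa,u_0+\kappa]\subset[-1,1]$, with $\kappa>0$, on which $|\phi'|\ge c>0$. Put $g_0(y)=y$ and $g_1(y)=u_0+\kappa y$. Then $\vartheta_0=0$, while
$$|\vartheta_1|=\big|\mathbb E\big[\bar Y_1\{\phi(u_0+\kappa\bar Y_1)-\phi(u_0)\}\big]\big|\ge c\kappa v.$$
Lemma A.2 and (A.6) give $\mathcal R_n(\phi)\ge c\delta^2\ge cn^{-\alpha}$. This proves part 1 and completes part 3.

**Part 4.** Suppose that $L\equiv l$. Take distinct $\lambda_1,\dots,\lambda_{l+1}\in[-\rho,\rho]$, with Lagrange basis polynomials $\ell_j$, and put $\sigma_j=\delta\ell_j(1)$. Choose $\delta\in(0,1/4]$, independently of $n$, so that $\sum_j|\sigma_j|\le1/4$. Then $d_k=0$ for $k\le l$. In the preceding construction (A.7) vanishes, so Lemma A.2 gives $\mathcal R_n(\phi)\ge c\delta^2$ for every $n$. ∎

**Corollary 2.1.** The minimizer is $\langle g_0,\Pi g_1\rangle/\langle g_0,\Pi g_0\rangle$. Estimate the numerator and denominator by part 2 of Proposition 2.1, and project the estimates onto $[-1,1]$ and $[1/4,1]$ respectively. Division is Lipschitz on this rectangle, which gives the upper bound.

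For the lower bound, use the sign models from part 1 with $g_0(y)=(3+y)/4$ and $g_1(y)=y$. The two minimizers are $0$ and $4v/(9+v)$. Lemma A.2 and (A.6) finish the proof. ∎

### A.4 Lower Bound in Proposition 2.2

Any law $\varpi$ on $[-1,1]$ with mean zero and second moment at most $1/2$ defines a sign model. Let $P$ be independent resampling, let $\bar Y$ be the quantile function of $\varpi$, and put $Y(a,h)=1$ exactly when $h\in[0,(1+\bar Y(a))/2)$. Under $\mathbb Q^{(l)}$ one draws $u\sim\varpi$ and then $l+1$ independent signs with mean $u$. With $g_0=1$ and $g_1(y)=y$, the value is $\int\phi\,d\varpi$.

Fix $D\ge1$ with $e_D(\phi)>0$; if $e_D(\phi)=0$ there is nothing to prove. By the Hahn–Banach and Riesz theorems, some signed measure of total variation $2$ annihilates the polynomials of degree at most $D$ and integrates $\phi$ to $2e_D(\phi)$. Its positive and negative parts $\varpi_1',\varpi_0'$ are probability measures. Let $\check\varpi$ be the reflection of $\varpi_0'$ about zero, and put
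$$\varpi_b=\tfrac14\varpi_b'+\tfrac14\check\varpi+\tfrac12\delta_{\{0\}},\qquad b=0,1.$$
These laws have mean zero and second moment at most $1/2$. Their values differ by $e_D(\phi)/2$.

Their moments agree up to order $D$, so $\mathbb Q_0^{(l)}=\mathbb Q_1^{(l)}$ for $l<D$. For any $l$, each sign sequence has $\mathbb Q_0^{(l)}$-probability at least $2^{-l-2}$, so the relative entropy is at most $l+2$. The left side of (A.4) is thus at most $CnDq^D$. For $D=\lceil C\log n\rceil$ with a sufficiently large constant, this is at most $1/2$. Lemma A.2 then gives $\mathcal R_n(\phi)\ge e_D(\phi)^2/32$. ∎

### A.5 Proof of Proposition 2.3

Let $p_d$ be the Legendre polynomials, normalized by $p_d(1)=1$, so that $|p_d|\le1$ on $[-1,1]$. Let $b_d$ be the Legendre coefficients of $\phi$. We use the classical identity [17, Section 9.1]
$$\limsup_{d\to\infty}|b_d|^{1/d}=1/r(\phi).\tag{A.8}$$

Let $U$ be uniform on $[-1,1]$ and, given $U$, let $B$ be binomial with parameters $l$ and $(1+U)/2$. Put $H_{l,d}(B)=\mathbb E[p_d(U)|B]$. The spectral decomposition of the beta–binomial Gibbs sampler [4] states that
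$$\mathbb E[H_{l,d}(B)|U=u]=\tau_{l,d}\,p_d(u),\qquad\tau_{l,d}=\frac{l!\,(l+1)!}{(l-d)!\,(l+d+1)!},\tag{A.9}$$
with $\tau_{l,d}=0$ for $d>l$. It follows that $\mathbb E[H_{l,d}(B)^2]=\tau_{l,d}/(2d+1)$. Since $B$ is uniform on $\{0,\dots,l\}$, we also have $H_{l,d}^2\le(l+1)\tau_{l,d}$ everywhere.

For $l=xd\ge d$, Stirling's formula gives $\log(q^l\tau_{l,d})=d\,\Upsilon(x)+O(\log(l+2))$, where
$$\Upsilon(x)=x\log q+2x\log x-(x-1)\log(x-1)-(x+1)\log(x+1).$$
We have $\Upsilon'(x)=\log\{qx^2/(x^2-1)\}$. The maximum is therefore at $x=(1-q)^{-1/2}$, where $\Upsilon=\log\frac{x-1}{x+1}=-2\log r_q$. Terms with $l>d^2$ are negligible because $\tau_{l,d}\le1$. Hence
$$\bar\tau_d:=\mathbb E\,\tau_{L,d}=r_q^{-2d+o(d)},\qquad\mathbb E[(L+1)\tau_{L,d}]=r_q^{-2d+o(d)}.\tag{A.10}$$

**Upper bound.** Since $\rho=0$, the values of $X$ in a run are independent given $Z$ and $L$, each with law $\nu_Z$. Let $B$ count the successes in independent trials with probabilities $(1+g_1(S_k))/2$, $1\le k\le L$. Define
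$$A_d=\bar\tau_d^{-1}\,g_0(S_0)\,\mathbb E[H_{L,d}(B)\,|\,L,S_0,\dots,S_L].$$
By (A.9), $\mathbb EA_d=\mathbb E[\nu_Z(g_0)p_d(\nu_Z(g_1))]$. By (A.10), $\|A_d\|_2\le r_q^{d+o(d)}$.

Average $\sum_{d\le D}b_dA_d$ over the runs. For $1<r<r(\phi)$, Lemma A.1 and (A.8) give
$$\mathcal R_n(\phi)^{1/2}\le Cr^{-D}+Cn^{-1/2}\sum_{d\le D}r^{-d}\,r_q^{d+o(d)}.$$
If $r(\phi)>r_q$, take $r>r_q$ and let $D\to\infty$ to obtain $\mathcal R_n(\phi)\le C/n$. If $1<r(\phi)\le r_q$, take $D=\lfloor\log n/(2\log r_q)\rfloor$. This gives $\mathcal R_n(\phi)\le n^{-\log r/\log r_q+o(1)}$, and we let $r\uparrow r(\phi)$. If $r(\phi)=1$, the bound $\mathcal R_n(\phi)\le\|\phi\|_\infty^2$ suffices.

**Lower bound.** For $d\ge3$, use the sign models of Section A.4 with $\varpi_0$ uniform on $[-1,1]$ and $d\varpi_1=(1+p_d)\,d\varpi_0$. Both laws have mean zero and second moment $1/3$. Their values differ by $b_d/(2d+1)$.

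The likelihood ratio of $\mathbb Q_1^{(l)}$ to $\mathbb Q_0^{(l)}$ is $1+H_{l+1,d}(B)$, where $B$ is the number of positive signs. Bounding relative entropy by the chi-square divergence gives
$$\mathbb E\big[\mathrm{KL}(\mathbb Q_1^{(L)}\|\mathbb Q_0^{(L)})\big]\le\mathbb E\,\tau_{L+1,d}\le\bar\tau_d/q.$$
Thus (A.4) holds for $n_d=\lfloor q/(2\bar\tau_d)\rfloor=r_q^{2d+o(d)}$, and Lemma A.2 gives
$$\mathcal R_{n_d}(\phi)\ge\frac{b_d^2}{8(2d+1)^2}.$$
By (A.8), $\limsup_n\log\mathcal R_n(\phi)/\log n\ge-\log r(\phi)/\log r_q$. ∎

## References

[1] Alvarez, M. & Jasra, A. (2026). Unbiased gradients for a class of conditional stochastic optimization problems. arXiv:2605.18786.

[2] Cai, T. T. & Low, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.* 39, 1012–1041.

[3] DeVore, R. A. & Lorentz, G. G. (1993). *Constructive Approximation*. Springer.

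[4] Diaconis, P., Khare, K. & Saloff-Coste, L. (2008). Gibbs sampling, exponential families and orthogonal polynomials. *Statist. Sci.* 23, 151–178.

[5] Donoho, D. L. (1994). Statistical estimation and optimal recovery. *Ann. Statist.* 22, 238–270.

[6] Goda, T. & Kitade, W. (2023). Constructing unbiased gradient estimators with finite variance for conditional stochastic optimization. *Math. Comput. Simulation* 204, 743–763.

[7] Haji-Ali, A.-L., Nobile, F. & Tempone, R. (2016). Multi-index Monte Carlo: when sparsity meets sampling. *Numer. Math.* 132, 767–806.

[8] Hirono, M. & Goda, T. (2026). Coupled unbiased MCMC for estimating Shapley effects under dependent inputs. arXiv:2610.36690.

[9] Janson, S. (1997). *Gaussian Hilbert Spaces*. Cambridge University Press.

[10] Lepski, O., Nemirovski, A. & Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields* 113, 221–253.

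[11] Liu, J. S., Wong, W. H. & Kong, A. (1994). Covariance structure of the Gibbs sampler with applications to the comparisons of estimators and augmentation schemes. *Biometrika* 81, 27–40.

[12] Polyanskiy, Y. & Wu, Y. (2019). Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.

[13] Rhee, C.-H. & Glynn, P. W. (2015). Unbiased estimation with square root convergence for SDE models. *Oper. Res.* 63, 1026–1043.

[14] Smith, N. & Ruszczyński, A. (2026). Convergence rate of a functional learning method for conditional stochastic optimization. arXiv:2603.13048.

[15] Sun, Y., Apley, D. W. & Staum, J. (2011). Efficient nested simulation for estimating the variance of a conditional expectation. *Oper. Res.* 59, 998–1007.

[16] Szegő, G. (1950). Conformal mapping of the interior of an ellipse onto a circle. *Amer. Math. Monthly* 57, 474–478.

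[17] Szegő, G. (1975). *Orthogonal Polynomials*, 4th ed. American Mathematical Society.

[18] Trefethen, L. N. (2020). Quantifying the ill-conditioning of analytic continuation. *BIT Numer. Math.* 60, 901–915.

[19] Vinayak, R. K., Kong, W., Valiant, G. & Kakade, S. (2019). Maximum likelihood estimation for learning populations of parameters. *Proc. 36th International Conference on Machine Learning*.

[20] Wang, T. & Wang, G. (2022). Unbiased multilevel Monte Carlo methods for intractable distributions: MLMC meets MCMC. arXiv:2204.04808.
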